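\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PMMS}{\mathrm{PMMS}}

\title{Mending Fences Between Neighbors:\\ Beyond One Half for Pairwise Maximin Shares on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of the vertices of a connected graph into connected bundles for agents with nonnegative additive utilities. Hummel and Igarashi (2024) showed that maximizing Nash welfare gives every agent half of her pairwise maximin share (PMMS) with respect to each neighbor. They left open whether any constant fraction can be attained in polynomial time. We go beyond one half for both existence and computation. For every connected graph and any number of agents, a $0.523$-PMMS connected allocation exists, and a $0.502$-PMMS connected allocation can be computed in polynomial time. On trees, the factors rise to $1/\sqrt3\approx0.577$ and to $1/\sqrt3-\varepsilon$ for any fixed $\varepsilon>0$, respectively. Passing one half has a cost in Nash welfare, which we determine exactly for $1/2\le\alpha\le0.523$, and for $1/2\le\alpha\le1/\sqrt3$ on trees: some $\alpha$-PMMS connected allocation retains a $1/\sqrt{2\alpha}$ fraction of the optimum, and no larger fraction can be guaranteed.
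\end{abstract}

\section{Introduction}
Suppose that a village divides its fields among several farmers. The farmers disagree about what the fields are worth, and each needs a contiguous holding. A farmer will judge the outcome mainly by looking across her own fence. She has a clear complaint if her land and the adjoining holding could be redrawn as two contiguous farms, both of which she would much prefer to her own.

The pairwise maximin share (PMMS) of Caragiannis et al.~\cite{CKM} measures such complaints. Hummel and Igarashi~\cite{HI} adapted it to the model of Bouveret et al.~\cite{BCE}, in which the items are the vertices of a graph and bundles must be connected. They proved that, on every connected graph, a connected allocation of maximum Nash welfare (MNW) is $(1/2)$-PMMS for additive utilities. They also showed that an MNW allocation can be no better than this, even for two agents on a path. Their theorem gives no efficient algorithm, and they list polynomial-time computation as open for every constant factor. We therefore ask:
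\begin{quote}
\emph{Can every agent be guaranteed more than half of her pairwise maximin share on every connected graph? Can this be done efficiently?}
\end{quote}

\begin{table}[ht]
\centering
\caption{Factors $\alpha$ for $\alpha$-PMMS connected allocations among $n$ agents with additive utilities. Here $\varepsilon>0$ is any constant.}
\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
\emph{Graph} & & \emph{Previously}~\cite{HI} & \emph{This paper}\\
\midrule
Any connected graph & Existence & $1/2$ & $0.523$ (Th.~\ref{thm:exist})\\
 & Polynomial time & Open & $0.502$ (Th.~\ref{thm:poly})\\
\midrule
Tree & Existence & $1/2$ & $1/\sqrt3$ (Th.~\ref{thm:tree})\\
 & Polynomial time & & $1/\sqrt3-\varepsilon$ (Th.~\ref{thm:tree})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}
We answer both questions affirmatively for additive utilities; see Table~\ref{tab}. Section~\ref{sec:model} fixes the model.

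In Section~\ref{sec:n}, we treat $n$ agents on an arbitrary connected graph. We show that a $0.523$-PMMS connected allocation exists, with more than $97.7\%$ of the maximum Nash welfare, and that a $0.502$-PMMS connected allocation can be computed in polynomial time. For each $\alpha\in[1/2,0.523]$, we obtain the optimal tradeoff between $\alpha$-PMMS and Nash welfare. Unlike~\cite{HI}, we do not guarantee Pareto-optimality.

Our method is a single round of repairs. We choose a maximal set of disjoint pairs of neighbors in which one agent has a serious complaint, and we redivide the items of each pair, even if this lowers the Nash welfare. We then show that any complaint remaining afterwards lets at most four agents raise the Nash welfare of the \emph{original} allocation.

In Section~\ref{sec:two}, we prove the structural result for two agents on which the repairs rest. A serious complaint is either witnessed by three connected pieces arranged as on a path, or it yields a redivision that multiplies the product of the two utilities by at least an explicit constant.

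In Section~\ref{sec:tree}, we turn to trees. There, the first alternative always holds, and the factor improves to $1/\sqrt3$, again with the optimal Nash welfare.

\smallskip
\noindent{\bf Related work}
The closest work is~\cite{HI}. To our knowledge, its factor $1/2$ was the best known for an arbitrary number of additive agents, both on general graphs and on trees. That paper has stronger guarantees for two agents, for three agents on a path, and for identical utilities.

Complete graphs correspond to fair division without connectivity constraints. In that setting, MNW allocations are $0.618$-PMMS~\cite{CKM}, and Kurokawa~\cite{Kur} obtained $(\sqrt{17}-1)/4\approx0.781$; see~\cite{Birds} for recent progress. Aziz~\cite{Aziz} and Bei et al.~\cite{BLL} showed that exact PMMS allocations need not exist. Feldman and Nissan~\cite{FN} ruled out every factor above $(\sqrt{79}-5)/4\approx0.972$. These impossibility results apply to our model, whereas the positive results do not account for connectivity.

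We borrow several ideas. Caragiannis, Gravin, and Huang~\cite{CGH} modify an allocation of high Nash welfare to make it envy-free up to any item, and restart if they discover an allocation of higher welfare. Our algorithm has the same outline. Blocks and bipolar orderings have been applied to two-agent graph division in~\cite{BCF,BIL,HI}. Lemma~\ref{lem:approx} is an asymmetric version of the $3/4$-approximation for balanced connected bipartition, due to Chleb\'ikov\'a~\cite{Chl}, and its proof adapts the argument with three heavy vertices in~\cite[Lemma~4.4]{HI}.

\section{Model and fairness concepts}\label{sec:model}
An instance consists of agents $N=\{1,\dots,n\}$, a connected graph $G=(V,E)$ of \emph{items}, and an additive utility function $u_i\colon2^V\to\mathbb R_{\ge0}$ for each agent. In algorithmic statements, item utilities are rational numbers written in binary.

A set of items is \emph{connected} if it is empty or induces a connected subgraph. Two disjoint sets are \emph{adjacent} if an edge joins them. A \emph{connected allocation} $A=(A_1,\dots,A_n)$ partitions $V$ into connected bundles. Agents with adjacent bundles are \emph{neighbors}. A \emph{split} of a connected set $S$ is a partition $(X,Y)$ of $S$ into two nonempty connected sets. Let
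\[
\PMMS_i(S)=\max\bigl\{\min\{u_i(X),u_i(Y)\} : (X,Y)\text{ is a split of }S\bigr\},
\]
with value $0$ if $|S|\le1$. By additivity, $\PMMS_i(S)\le u_i(S)/2$.

\begin{definition}[Pairwise MMS~\cite{HI}]
A connected allocation $A$ is \emph{$\alpha$-PMMS} if $u_i(A_i)\ge\alpha\cdot\PMMS_i(A_i\cup A_j)$ whenever $i$ and $j$ are neighbors or $A_i=\emptyset$.
\end{definition}

The \emph{Nash product} of $A$ is $\prod_iu_i(A_i)$, and the \emph{Nash welfare} is its $n$th root. Maxima of these quantities are always taken over connected allocations. We call $A$ \emph{positive} if its Nash product is positive.

Since $G$ is connected, any family of disjoint nonempty connected bundles can be \emph{completed} to a connected allocation by repeatedly adding an unallocated item to an adjacent bundle. No utility decreases in the process.

We may assume that a positive connected allocation exists and is known. To see this, compute a maximum matching between agents and items that they value positively, and let $N^+$ be the set of matched agents. If $N^+=\emptyset$, all utilities vanish and there is nothing to prove. Otherwise, completing the matching gives a positive connected allocation for $N^+$. Now take \emph{any} positive connected allocation $A$ for $N^+$, and give the other agents empty bundles. Suppose that $\PMMS_i(A_j)>0$ for some $i\notin N^+$. Then $A_j$ has a split with both parts positive for $i$ and at least one part positive for $j$. This gives a larger matching, which is impossible. Hence it suffices to find a positive $\alpha$-PMMS allocation for $N^+$. If $N^+\ne N$, the maximum Nash welfare is zero, so our welfare claims hold trivially.

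\section{The case of $n$ agents}\label{sec:n}
Our main results are the following two theorems.

\begin{theorem}\label{thm:exist}
Let $1/2\le\alpha\le0.523$. For any connected graph and $n$ agents with additive utilities, there is an $\alpha$-PMMS connected allocation whose Nash welfare is at least $1/\sqrt{2\alpha}$ times the maximum.
\end{theorem}

\begin{theorem}\label{thm:poly}
For any connected graph and $n$ agents with additive utilities, a $0.502$-PMMS connected allocation can be computed in polynomial time.
\end{theorem}

The welfare bound in Theorem~\ref{thm:exist} cannot be improved.

\begin{proposition}\label{prop:tight}
Let $1/2<\alpha<1$ and $\gamma>1/\sqrt{2\alpha}$. There is an instance with two additive agents on a path in which every $\alpha$-PMMS connected allocation has less than $\gamma$ times the maximum Nash welfare.
\end{proposition}
\begin{proof}
Choose $s$ with $1/\alpha<s<\min\{2,2\gamma^2\}$. On a path of three items, let the utilities be $(1,s-1,s)$ for agent~$1$ and $(0,1,1)$ for agent~$2$. Giving agent~$1$ the first item and agent~$2$ the rest yields Nash product $2$. This allocation is not $\alpha$-PMMS, because $\PMMS_1(V)=s>1/\alpha$. Every other connected allocation has Nash product at most $s<2\gamma^2$.
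\end{proof}

\subsection{Testing a pair of bundles}
We prove both theorems with one procedure. It depends on constants
\[
1\le\theta<\xi\le\eta\le\beta\le2,
\]
which are rational whenever we make an algorithmic claim. The target factor is $1/\beta$. For existence we will take $\theta=1$ and $\xi=\eta=\beta$; the extra freedom is needed only for computation. Put
\[
\kappa=\frac{\xi(2\beta-\xi)}{2\beta},\qquad
\rho=\frac{\xi}{\xi-\theta},\qquad
\nu=2\left(\frac1\beta+\frac3{\beta+2}+\frac3{2\beta+1}\right)^{-1}.
\]
Note that $\kappa\le\beta/2\le1<\xi$.

\begin{definition}[Test]
Let $i,j$ be agents, and let $B,C$ be disjoint, adjacent, connected sets with $u_i(B)>0$ and $u_j(C)>0$. A \emph{test} of $(i,B,j,C)$ returns one of the following outcomes.
\begin{itemize}
\item \emph{Safe}: the correct assertion that $\PMMS_i(B\cup C)\le\beta\,u_i(B)$.
\item A \emph{chain}: a split $(P,Q)$ of $C$, with $P$ adjacent to $B$, whose \emph{ratios} $x=u_i(B\cup P)/u_i(B)$ and $y=u_i(Q)/u_i(B)$ satisfy
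\[
x>\xi,\qquad y>\eta,\qquad x+y>2\beta.
\]
\item A \emph{trade}: a split $(X,Y)$ of $B\cup C$ with $u_i(X)\,u_j(Y)\ge\nu\,u_i(B)\,u_j(C)$.
\end{itemize}
\end{definition}

The next theorem is proved in Section~\ref{sec:two}.

\begin{theorem}\label{thm:test}
For every such tuple $(i,B,j,C)$, at least one of the three outcomes is available. If $\xi+\eta\le3\beta/2$, an outcome can be computed in polynomial time.
\end{theorem}

We will use the following estimate twice.

\begin{lemma}\label{lem:convex}
If $x,y$ are the ratios of a chain and $s\ge t>0$, then
$\dfrac sx+\dfrac ty<\dfrac s\xi+\dfrac t{2\beta-\xi}$. In particular, $\dfrac{xy}{x+y}>\kappa$.
\end{lemma}
\begin{proof}
Decrease $x$ and $y$, keeping both at least $\xi$, until their sum is $2\beta$. This strictly increases $s/x+t/y$. On the segment $x+y=2\beta$, $x,y\ge\xi$, the expression is convex, so it is largest at an endpoint. As $s\ge t$ and $\xi\le2\beta-\xi$, the endpoint $x=\xi$ attains the maximum. The last claim is the case $s=t=1$.
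\end{proof}

\subsection{One round of repairs}
Fix a positive connected allocation $A$, and rescale the utilities so that $u_i(A_i)=1$ for every $i$. Rescaling affects neither fairness nor ratios of Nash products. Algorithm~\ref{alg} produces a connected allocation $A'$. The tests in its second loop do not change $A'$; they serve to find improvements of $A$.

\begin{algorithm}[ht]
\caption{Repairing a positive connected allocation $A$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $A'=A$, and call every agent \emph{single}.
\FOR{each ordered pair $(i,j)$ of neighbors under $A$}
\IF{$i$ and $j$ are still single, and the test of $(i,A_i,j,A_j)$ returns a chain $(P,Q)$}
\STATE Make $(i,j)$ a \emph{couple}; its members are no longer single.
\STATE Let $x,y$ be the ratios of the chain, and let $p=u_j(P)$ and $q=u_j(Q)=1-p$.
\STATE Set $(A'_i,A'_j)=(A_i\cup P,\,Q)$ if $xq\ge yp$, and $(A'_i,A'_j)=(Q,\,A_i\cup P)$ otherwise.
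\ENDIF
\ENDFOR
\FOR{each coupled agent $\ell$ and single agent $m$ who are neighbors under $A'$}
\STATE Test $(\ell,A'_\ell,m,A_m)$ and record the outcome.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $a_\ell=u_\ell(A'_\ell)$. We use two ways of rearranging a couple $(i,j)$ with chain $(P,Q)$.

First, a member $\ell$ may \emph{exit}: her partner receives all of $A_i\cup A_j$, and $\ell$ must be placed elsewhere. Let $e_\ell$ be the partner's resulting utility. Thus $e_i\ge1$ and $e_j=x+y$.

Second, the couple may \emph{release} one of its three \emph{pieces} $R\in\{A_i,P,Q\}$ and live on the other two. The table gives the resulting bundles and the product $F(R)$ of the two utilities.
\[
\begin{array}{c|ccc}
\text{released piece }R & A_i & P & Q\\\hline
\text{bundles of }(i,j) & (Q,P) & (A_i,Q) & (A_i,P)\\
F(R) & yp & q & p
\end{array}
\]

\begin{lemma}\label{lem:couple}
Every couple $(i,j)$ satisfies $a_ia_j>\kappa$, and $a_\ell e_\ell>\xi$ for $\ell\in\{i,j\}$. Consequently, $A'$ is positive, and its Nash welfare is at least $\sqrt\kappa$ times that of $A$.
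\end{lemma}
\begin{proof}
If $xq\ge yp$, then $a_i=x$ and $a_j=q\ge y/(x+y)$. Otherwise, $a_i=y$ and $a_j\ge p>x/(x+y)$. In both cases, $a_ia_j\ge xy/(x+y)>\kappa$ by Lemma~\ref{lem:convex}, and $a_\ell e_\ell\ge\min\{x,y\}>\xi$. The last claim follows because $\kappa\le1$ and there are at most $n/2$ couples.
\end{proof}

In particular, the tests in the second loop are well defined. We now list $O(n^2)$ \emph{moves}. Each is applied on its own to the original allocation $A$, and all agents not mentioned keep their bundles in $A$.
\begin{enumerate}
\item[(M1)] Two agents carry out a trade returned in the first loop.
\item[(M2)] A couple $(i,j)$ receives $(A_i\cup P,Q)$, or it receives $(Q,A_i\cup P)$.
\item[(M3)] A couple releases a piece $R$. A single agent $\ell$ receives $A_\ell\cup R$ if $R$ is adjacent to $A_\ell$, and receives $R$ otherwise.
\item[(M4)] A couple releases a piece $R$. A member $\ell$ of another couple exits and receives $R$.
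\item[(M5)] The second loop returns a trade $(X,Y)$ or a chain $(P',Q')$ for $\ell$ and $m$. These two agents receive $(X,Y)$ or $(A'_\ell\cup P',Q')$, respectively, and the partner of $\ell$ receives her bundle in $A'$.
\item[(M6)] The second loop returns a chain $(P',Q')$ for $\ell$ and $m$. Agent $\ell$ exits and receives $Q'$, and $m$ receives $P'$.
\end{enumerate}
Every move gives at most four agents disjoint nonempty connected bundles, using only items that these agents hold in $A$. The \emph{gain} of the move is the product of their new utilities. Making the move and completing the allocation multiplies the Nash product by at least the gain.

Consider the following conditions on the constants:
\begin{gather}
\theta\left(\frac1{\kappa\xi}+\frac1{\xi(2\beta-\xi)}\right)\le1,\tag{C1}\label{C1}\\
\max\left\{\theta\rho,\ \ \xi+\frac{\theta\rho}{\eta},\ \ 1+\frac{\theta\eta}{\eta-\theta}\right\}\le2\beta,\tag{C2}\label{C2}\\
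\kappa\nu>\theta.\tag{C3}\label{C3}
\end{gather}

\begin{lemma}\label{lem:repair}
Assume \eqref{C1} and \eqref{C2}. Assume also that either \eqref{C3} holds or no test returns a trade. If every move has gain at most $\theta$, then $A'$ is $(1/\beta)$-PMMS.
\end{lemma}
\begin{proof}
First, no test returns a trade. Indeed, under \eqref{C3}, a trade in the first loop gives a move (M1) of gain at least $\nu\ge\kappa\nu>\theta$. By Lemma~\ref{lem:couple}, a trade in the second loop gives a move (M5) of gain at least $\kappa\nu>\theta$.

Next, for every couple $(i,j)$, the moves (M2) give
\begin{equation}\label{eq:M2}
xq\le\theta\qquad\text{and}\qquad yp\le y\,u_j(A_i\cup P)\le\theta.
\end{equation}
Since $p+q=1$, it follows that
\begin{equation}\label{eq:p}
0<\frac1\rho=1-\frac\theta\xi\le p\le\frac\theta\eta<1.
\end{equation}

No bundle of $A'$ is empty. So let $\ell$ and $m$ be neighbors under $A'$. We must show that $\PMMS_\ell(A'_\ell\cup A'_m)\le\beta a_\ell$. For this, it is enough that $u_\ell(A'_\ell\cup A'_m)\le2\beta a_\ell$.

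\paragraph{Case 1: $\ell$ and $m$ are single.}
The first loop tested $(\ell,A_\ell,m,A_m)$. A chain would have made them a couple, so the outcome was safe. Neither bundle has changed.

\paragraph{Case 2: $\ell$ is coupled and $m$ is single.}
Suppose that the test in the second loop returns a chain $(P',Q')$ with ratios $x',y'$. By Lemma~\ref{lem:couple}, the gain of (M5) is at least $\kappa x'u_m(Q')$. The gain of (M6) is $e_\ell\, a_\ell y'\,u_m(P')\ge\xi y'u_m(P')$. Both gains are at most $\theta$. By Lemma~\ref{lem:convex} and \eqref{C1},
\[
1=u_m(Q')+u_m(P')\le\theta\left(\frac1{\kappa x'}+\frac1{\xi y'}\right)
<\theta\left(\frac1{\kappa\xi}+\frac1{\xi(2\beta-\xi)}\right)\le1.
\]
This contradiction shows that the outcome was safe.

\paragraph{Case 3: $\ell$ and $m$ are the members of one couple $(i,j)$.}
Let $S=A_i\cup A_j$. We claim that each member values each of $A_i\cup P$ and $Q$ at no more than a $\theta/\xi$ fraction of $S$. For $j$, this follows from \eqref{eq:M2} and $u_j(S)\ge1$. For $i$, note that \eqref{eq:M2} gives $1=q+p\le\theta/x+\theta/y$. Hence $x/(x+y)\le\theta/y\le\theta/\xi$ and $y/(x+y)\le\theta/x\le\theta/\xi$, which proves the claim. Agent $\ell$ therefore receives at least a $1-\theta/\xi=1/\rho$ fraction of $u_\ell(S)$. By \eqref{C2}, $u_\ell(S)\le\rho a_\ell\le2\beta a_\ell$.

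\paragraph{Case 4: $m$ belongs to a couple $(i,j)$ that does not contain $\ell$.}
Let $\mathcal R$ be the set of pieces that make up $A'_m$, so $\mathcal R=\{Q\}$ or $\mathcal R=\{A_i,P\}$. We claim that
\begin{equation}\label{eq:release}
\sum_{R\in\mathcal R}\frac\theta{F(R)}\le2\beta.
\end{equation}
If $\mathcal R=\{Q\}$, the sum is $\theta/p\le\theta\rho$. Otherwise, it is at most $\theta/(1-p)+\theta/(\eta p)$. This is a convex function of $p$, and its values at the two ends of the interval in \eqref{eq:p} are $\xi+\theta\rho/\eta$ and $\theta\eta/(\eta-\theta)+1$. Thus \eqref{eq:release} follows from \eqref{C2}.

Suppose that $\ell$ is single. The moves (M3) give $u_\ell(R)\le\theta/F(R)$ for every $R\in\mathcal R$. Some $R\in\mathcal R$ is adjacent to $A_\ell$, and for that piece they give the stronger bound $u_\ell(A_\ell\cup R)\le\theta/F(R)$. Summing, we obtain $u_\ell(A'_\ell\cup A'_m)\le2\beta=2\beta a_\ell$.

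Suppose instead that $\ell$ is coupled. The moves (M4) give $e_\ell\,u_\ell(R)\le\theta/F(R)$ for every $R\in\mathcal R$. By \eqref{eq:release} and Lemma~\ref{lem:couple}, $u_\ell(A'_m)\le2\beta/e_\ell\le2\beta a_\ell/\xi$. Therefore
\[
u_\ell(A'_\ell\cup A'_m)\le\left(1+\frac{2\beta}\xi\right)a_\ell\le2\beta a_\ell,
\]
where the last step uses $\xi/(\xi-1)\le\rho\le2\beta$.
\end{proof}

\subsection{Choosing the constants}

\begin{lemma}\label{lem:const}
If $\xi=\eta=\beta$ and $1\le\theta\le\beta/\sqrt3$, then \eqref{C1} and \eqref{C2} hold.
\end{lemma}
\begin{proof}
Here $\kappa=\beta/2$, so the left side of \eqref{C1} is $3\theta/\beta^2\le1/\theta\le1$. Also, $\theta\rho=\theta\beta/(\beta-\theta)\le\beta/(\sqrt3-1)<1.37\beta$. The three terms in \eqref{C2} are thus less than $1.37\beta$, $\beta+1.37$, and $1+1.37\beta$. Each of these is less than $2\beta$, because $\beta\ge\sqrt3$.
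\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Take $\theta=1$ and $\xi=\eta=\beta=1/\alpha\in[1.912,2]$. Lemma~\ref{lem:const} gives \eqref{C1} and \eqref{C2}. As $\kappa=\beta/2$, condition \eqref{C3} reads
\[
\frac1\beta+\frac3{\beta+2}+\frac3{2\beta+1}<\beta.
\]
The left side decreases in $\beta$. At $\beta=1.912$, it is less than $0.52302+0.76688+0.62190=1.9118$, so \eqref{C3} holds.

Run Algorithm~\ref{alg} on an MNW allocation $A$, with the tests provided by Theorem~\ref{thm:test}. No move has gain greater than $1$. By Lemma~\ref{lem:repair}, $A'$ is $\alpha$-PMMS. By Lemma~\ref{lem:couple}, its Nash welfare is at least $\sqrt{\beta/2}=1/\sqrt{2\alpha}$ times the maximum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Take
\[
\theta=1.0001,\qquad\xi=1.483,\qquad\eta=1.505,\qquad\beta=1.992.
\]
Then $\xi+\eta=3\beta/2$, so tests take polynomial time by Theorem~\ref{thm:test}. We have $\kappa>0.9309$ and $\nu>1.0779$, so $\kappa\nu>1.003>\theta$. The left side of \eqref{C1} is less than $0.995$. The three terms in \eqref{C2} are less than $3.072$, $3.524$, and $3.982$, while $2\beta=3.984$. Hence all three conditions hold.

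Start with any positive connected allocation $A$, run Algorithm~\ref{alg}, and evaluate all moves. If some move has gain greater than $\theta$, apply it to $A$, complete the allocation, and repeat. The new allocation is again positive. Otherwise, output $A'$. By Lemma~\ref{lem:repair}, the output is $(1/\beta)$-PMMS, and $1/\beta>0.502$.

Each round takes polynomial time. To bound the number of rounds, scale the input utilities to integers. The Nash product of a positive allocation then lies between $1$ and $\prod_iu_i(V)$, and every round but the last multiplies it by more than $\theta$. So there are at most $1+\sum_i\log_\theta u_i(V)$ rounds, which is polynomial in the input size.
\end{proof}

\section{The case of two agents}\label{sec:two}
This section proves Theorem~\ref{thm:test}. We first recall two graph-theoretic tools.

A \emph{block} of a connected graph with at least two vertices is a maximal connected subgraph that has no cut vertex of its own. It is either a single edge or $2$-connected. We use the following standard facts~\cite{BM}. The blocks partition the edges and can be computed in polynomial time. Every cycle lies in one block, and a vertex that is not a cut vertex lies in exactly one block. Deleting the edges of a block $K$ leaves exactly one component for each vertex $z$ of $K$. We write $W_z$ for the vertex set of the component containing $z$. Every edge that leaves $W_z$ is an edge of $K$ incident with $z$. If $S$ is connected in $K$, then $\bigcup_{z\in S}W_z$ is connected.

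A \emph{bipolar ordering} of a graph lists its vertices so that all initial segments and all final segments are connected.

\begin{lemma}[\cite{LEC}; see also {\cite[Lemma~4.3]{HI}}]\label{lem:bipolar}
For any two distinct vertices $r,t$ of a block, the block has a bipolar ordering from $r$ to $t$, and one can be computed in polynomial time.
\end{lemma}

Finding a most balanced split is NP-hard. The next lemma provides the approximation that we need in its place.

\begin{lemma}\label{lem:approx}
Assume $\xi+\eta\le3\beta/2$. Let $J$ be a connected graph with nonnegative vertex weights $w$, and let $c$ be a vertex with $w(c)\ge1$. In polynomial time, one can either find a split $(X,Q)$ of $J$ with $c\in X$, $w(X)>\xi$, and $w(Q)>\eta$, or correctly conclude that no split of $J$ has both sides heavier than $\beta$.
\end{lemma}
\begin{proof}
For each block $K$ of $J$, give each vertex $z$ of $K$ the weight $w_z=w(W_z)$. Let $r$ be the vertex with $c\in W_r$, and let $t$ be a heaviest vertex of $K-r$. Compute a bipolar ordering of $K$ from $r$ to $t$. Each nonempty proper initial segment defines a split of $J$, and we try all of these splits.

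Suppose that some split of $J$ has both sides heavier than $\beta$. We show that the search succeeds. Any two edges crossing this split lie on a common cycle, so all crossing edges lie in one block $K$. For this block, every set $W_z$ lies within one side. Writing $T$ for the total weight, we have $T>2\beta$, and $T-w_z>\beta$ for every $z$.

Take the shortest initial segment of weight greater than $\xi$, and let $z$ be its last vertex. Since $T-w_t>\beta\ge\xi$, we have $z\ne t$. If $z=r$, the remaining weight is $T-w_r>\beta\ge\eta$, as required. Otherwise, $r,z,t$ are distinct, and the remaining weight is at least $T-w_z-\xi$. It thus suffices to prove that $T-w_z>3\beta/2$.

If $w_z\le\beta/2$, this follows from $T>2\beta$. If $w_z>\beta/2$, then any two of $r,z,t$ together weigh at least $w_z+\beta/2$, because $w_r\ge1\ge\beta/2$ and $w_t\ge w_z$. Two of $W_r,W_z,W_t$ lie on the same side of the split, and the other side is heavier than $\beta$. Hence $T>w_z+3\beta/2$.
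\end{proof}

Now fix a tuple $(i,B,j,C)$ to be tested. Write $u=u_i$ and $v=u_j$, scaled so that $u(B)=v(C)=1$, and put $T=u(B\cup C)$. If $T\le2\beta$, we return safe. So assume $T>2\beta$.

Contract $B$ to a vertex $b$ in $G[B\cup C]$. Since $C$ is connected, $b$ is not a cut vertex, and it lies in a unique block $K$. The sets $W_z$ for $z\in K-b$ partition $C$, and every neighbor of $B$ in $C$ is a vertex of $K$. We show that a trade exists unless one of these sets carries most of the utility.

\begin{lemma}\label{lem:trade}
If $T-u(W_z)>\beta$ for every $z\in K-b$, then a trade exists and can be computed in polynomial time.
\end{lemma}
\begin{proof}
We use an averaging observation. If splits $(X_s,Y_s)$ of $B\cup C$ satisfy $u(X_s)>0$ and $\sum_sv(Y_s)\ge d$, then
\begin{equation}\label{eq:avg}
\max_s\ u(X_s)\,v(Y_s)\ \ge\ d\Big/\sum_s\frac1{u(X_s)}.
\end{equation}
We will construct two or three splits for which the right side is at least $\nu$.

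Identify each set $S$ of vertices of $K-b$ with the set of items $\bigcup_{z\in S}W_z$. The block $K$ is not a single edge $bz$, since that would give $T-u(W_z)=1<\beta$. Take a bipolar ordering $b,c_1,\dots,c_k$ of $K$ whose last vertex $c_k$ is a neighbor of $b$. Let $L_g$ be the component of $K[\{c_1,\dots,c_g\}]$ that contains $c_g$. Because initial segments are connected, each $L_g$ is adjacent to $b$.

Put $\tau=2(\beta-1)/3$. As $K-b$ is connected, $u(L_k)=T-1>\tau$. Let $h$ be the least index with $u(L_h)\ge\tau$, and put $L=L_h$ and $L'=\{c_1,\dots,c_k\}\setminus L$. If $h=k$, then $L'$ is empty. If $h<k$, then $L'$ consists of the connected segment $\{c_{h+1},\dots,c_k\}$ and the components of $K[\{c_1,\dots,c_h\}]$ other than $L$. Each of these components is adjacent to the segment, since $K-b$ is connected. So $L'$ is connected. It is adjacent to $b$ through $c_k$, and it is adjacent to $c_h$ because $\{c_h,\dots,c_k\}$ is connected.

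\paragraph{Case 1: $u(L')\ge\tau$.}
Use the splits $(B\cup L,L')$ and $(B\cup L',L)$, with $d=1$. The $u$-values of their first parts are at least $1+\tau$ each and sum to $T+1>2\beta+1$. By convexity, their reciprocals sum to at most
\[
\frac1{1+\tau}+\frac1{2\beta-\tau}=\frac9{2(2\beta+1)}.
\]
By \eqref{eq:avg}, one of the splits has product at least $2(2\beta+1)/9$. This is at least $\nu$, because
\[
\frac2\nu-\frac9{2\beta+1}=\frac{2(\beta-1)^2}{\beta(\beta+2)(2\beta+1)}\ge0.
\]

\paragraph{Case 2: $u(L')<\tau$.}
Call the components of $L-c_h$, together with $L'$ if it is nonempty, \emph{petals}. A component of $L-c_h$ is a component of $K[\{c_1,\dots,c_{h-1}\}]$, so it equals $L_g$ for some $g<h$. Hence every petal is connected, is adjacent to both $b$ and $c_h$, and has $u$-value less than $\tau$. The petals partition $C\setminus W_{c_h}$, so their total $u$-value is $T-1-u(W_{c_h})>\beta-1$.

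Choose an inclusion-minimal family of petals whose union $D$ has value $\sigma=u(D)>\beta-1$. If the family has at most two members, then $\sigma<2\tau$. If it has at least three, then removing the lightest shows that $2\sigma/3\le\beta-1$. In either case,
\begin{equation}\label{eq:sigma}
\beta-1<\sigma\le\tfrac32(\beta-1).
\end{equation}
Every petal has $u$-value less than $\tau<2\sigma/3$. We can therefore divide the family into two groups whose unions $D_1,D_2$ have $u$-values in $[\sigma/3,2\sigma/3]$. Indeed, if some member is worth at least $\sigma/3$, let it form $D_1$. Otherwise, add members to $D_1$ until its value first reaches $\sigma/3$.

Consider the three partitions
\[
(B\cup D_1,\ C\setminus D_1),\qquad(B\cup D_2,\ C\setminus D_2),\qquad(C\setminus D,\ B\cup D).
\]
They are splits, since every petal is adjacent to both $B$ and $W_{c_h}$. The $v$-values of their second parts sum to at least $(1-v(D_1))+(1-v(D_2))+v(D)=2$. The reciprocals of the $u$-values of their first parts sum to at most
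\[
f(\sigma)=\frac1{1+\sigma/3}+\frac1{1+2\sigma/3}+\frac1{2\beta-1-\sigma}.
\]
The function $f$ is convex on the closure of the interval in \eqref{eq:sigma}. At its ends, $f(\beta-1)=2/\nu$ and
\[
f\bigl(\tfrac32(\beta-1)\bigr)=\frac1\beta+\frac4{\beta+1}\le\frac1\beta+\frac3{\beta+2}+\frac3{2\beta+1}=\frac2\nu,
\]
where we used $1/s+1/t\ge4/(s+t)$. So $f(\sigma)\le2/\nu$, and by \eqref{eq:avg} with $d=2$, one of the three splits is a trade.

Every step of the construction takes polynomial time.
\end{proof}

We can now complete the analysis of the test.

\begin{proof}[Proof of Theorem~\ref{thm:test}]
By Lemma~\ref{lem:trade}, we may assume that $T-u(W_c)\le\beta$ for some $c\in K-b$. Let $J=G[W_c]$. Give $c$ the weight $w(c)=u(c)+T-u(W_c)\ge1$, and give every other vertex $z$ of $J$ the weight $w(z)=u(z)$. In $G[B\cup C]$, a path can enter or leave $W_c$ only at $c$.

Let $(X,Q)$ be a split of $J$ with $c\in X$, and put $P=C\setminus Q$. Every vertex of $C\setminus W_c$ reaches $c$ by a path in $C$ that avoids $W_c\setminus\{c\}$, so $P$ is connected. The set $Q$ contains no vertex of $K$, so $P$ contains all neighbors of $B$ in $C$. Moreover, $u(B\cup P)=w(X)$ and $u(Q)=w(Q)$, and these values sum to $T>2\beta$. Hence $(P,Q)$ is a chain whenever $w(X)>\xi$ and $w(Q)>\eta$.

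Next, suppose that $\PMMS_i(B\cup C)>\beta$. Take a split of $B\cup C$ with both sides worth more than $\beta$, and let $Q$ be the side that avoids $c$. Being connected, $Q$ either lies in $W_c\setminus\{c\}$ or is disjoint from $W_c$. The latter is impossible, as $T-u(W_c)\le\beta$. Every vertex of $W_c\setminus Q$ reaches $c$ by a path in the other side, and such a path stays in $W_c$. Thus $(W_c\setminus Q,Q)$ is a split of $J$ with both sides heavier than $\beta$. Since $\xi,\eta\le\beta$, it yields a chain. This proves the first assertion.

If $\xi+\eta\le3\beta/2$, apply Lemma~\ref{lem:approx} to $J$. If it returns a split, we obtain a chain. Otherwise, the preceding paragraph shows that $\PMMS_i(B\cup C)\le\beta$, and we return safe.
\end{proof}

\section{The case of trees}\label{sec:tree}
The factor in Theorem~\ref{thm:exist} is limited by \eqref{C3}, which serves only to exclude trades. On a tree, we can dispense with trades altogether.

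\begin{theorem}\label{thm:tree}
Let $G$ be a tree, and let there be $n$ agents with additive utilities. For every $\alpha\in[1/2,1/\sqrt3]$, there is an $\alpha$-PMMS connected allocation whose Nash welfare is at least $1/\sqrt{2\alpha}$ times the maximum. For every fixed $\varepsilon>0$, a $(1/\sqrt3-\varepsilon)$-PMMS connected allocation can be computed in polynomial time.
\end{theorem}
\begin{proof}
Take $\xi=\eta=\beta$. To test $(i,B,j,C)$, examine all splits of the tree $G[B\cup C]$; each arises by deleting one edge. If none has both sides worth more than $\beta u_i(B)$ to $i$, return safe. Otherwise, take such a split. Neither of its sides is contained in $B$. Exactly one edge joins $B$ to $C$, and deleting that edge, or an edge inside $B$, leaves one side contained in $B$. So the deleted edge lies inside $C$. It splits $C$ into a part $P$ adjacent to $B$ and a part $Q$, and $(P,Q)$ is a chain. This test takes polynomial time and never returns a trade.

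For the first assertion, take $\beta=1/\alpha\ge\sqrt3$ and $\theta=1$, and run Algorithm~\ref{alg} on an MNW allocation. Lemmas~\ref{lem:couple}, \ref{lem:repair}, and~\ref{lem:const} give the claim.

For the second, choose a rational $\beta\in(\sqrt3,2]$ with $1/\beta\ge1/\sqrt3-\varepsilon$, and a rational $\theta\in(1,\beta/\sqrt3]$. Lemmas~\ref{lem:repair} and~\ref{lem:const} apply again. The iteration in the proof of Theorem~\ref{thm:poly} therefore finds a $(1/\beta)$-PMMS connected allocation in polynomial time.
\end{proof}

The instance in Proposition~\ref{prop:tight} is a path, so the welfare bound in Theorem~\ref{thm:tree} is also optimal.

\section{Conclusion}
For additive utilities on any connected graph, one half is not the limit of pairwise maximin fairness between neighbors, even in polynomial time. The welfare bounds in our existence theorems are tight, but we do not know that any of our fairness factors is. On general graphs, the best achievable factor lies between $0.523$ and the bound of about $0.972$ inherited from complete graphs~\cite{FN}. A natural next target is $1/\sqrt3$ on all graphs; by Lemma~\ref{lem:const}, only trades keep our argument from reaching it. We also leave open whether a factor above one half is compatible with exact Pareto-optimality.

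\end{document}
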